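\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\intercal}
\newcommand{\ER}{\exists\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Hardness Proof for Scenario Reduction in One- and Two-Stage Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Replacing a large uncertainty set by a few representative scenarios makes a robust problem smaller, but may lead to a worse solution. Goerigk and Khosravi bound this loss for one- and two-stage problems, and show that optimizing the bound is NP-hard in each of four models. Their hardness proof turns fractional representatives into original scenarios through a sequence of exchanges and case distinctions. We show that one linear inequality can replace this rounding procedure, for all four models at once. The original theorem is stated as NP-completeness. We prove this for the three models with binary variables. The continuous model turns out to be complete for the existential theory of the reals, so it is NP-hard, but belongs to NP only if $\mathrm{NP}=\ER$.
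\end{abstract}

\noindent\textbf{Keywords:} robust optimization; scenario reduction; computational complexity

\section{Introduction}

When the costs of a decision are not known in advance, a common response is to collect a list of scenarios and to minimize the largest cost over this list. The effort to solve such a robust problem grows with the number of scenarios. One would therefore like to work with a short list of representatives, and to know beforehand how much can be lost by doing so.

Bounds of this kind were given by \citet{CG18} for aggregated scenarios, and by \citet{GH19} for a single optimized representative. \citet{GK22} treat any number of representatives in one- and two-stage problems.\footnote{All statement numbers and comparisons refer to the arXiv version of September 2022. We have not compared with the later journal version.} They prove approximation guarantees (their Theorems~2 and~9) and introduce four models to optimize them, called Cont, IP-$\mu$, IP-$\lambda$ and IP. Their hardness theorem (Theorems~5 and~10, which share one proof) states that the decision versions of these models are NP-complete. The guarantees have since been adapted to problem-driven reduction \citep{FGK24}, to distributionally robust optimization \citep{ADLPS25}, and to budgeted uncertainty \citep{FGZ26}.

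The guarantees follow from direct estimates, while the hardness theorem takes more work. The obstacle is that a representative may be any convex combination of scenarios, so that it has no obvious combinatorial meaning. \citet{GK22} reduce from dominating set, using two types of scenarios, and round a given solution in several steps. They first assign each scenario of the first type to a single representative. They then remove this type from all representatives, distinguishing whether one or several such scenarios carry weight. Finally, they make the remaining weights binary. We know of no other proof of the theorem. Set cover reductions for related problems are given by \citet{GKu25} and \citet{FGK24}, but these concern subsets of the scenarios, with the feasible solutions as part of the input, and the obstacle does not arise.

This paper gives a proof of the hardness theorem without any rounding. We keep the construction of \citet{GK22}, written in terms of set cover, and read off a cover directly from the large coordinates of the representatives. The new step is a single inequality that holds for every scenario, and hence for every convex combination. Section~\ref{sec:one} presents this proof, after deriving the one-stage guarantee. Section~\ref{sec:two} covers two-stage problems. The guarantees are included to keep the paper self-contained; their proofs are condensed from the known ones, and we claim no new idea for them. Section~\ref{sec:concl} concludes.

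There is one part of the original statement that we do not prove, namely that Cont belongs to NP. The original proof does not address this point either. In Appendix~\ref{sec:er}, we show that it is equivalent to $\mathrm{NP}=\ER$, which is generally believed to be false. Unless these classes coincide, we thus prove every part of the theorem that is true. The short proof does not depend on the appendix.

\section{Scenario Reduction for One-Stage Robust Optimization}
\label{sec:one}

Let $[n]=\{1,\ldots,n\}$. The $j$th unit vector is $\pmb{e}^j$, the all-ones vector is $\pmb{1}$, and vectors are compared componentwise. Let $\X\subseteq\mathbb{R}^n_+$ be a set of feasible solutions. For a finite, non-empty set $\A\subseteq\mathbb{R}^n_+$ of scenarios, the one-stage robust problem is to minimize
\[ F_{\A}(\pmb{x}) = \max_{\pmb{c}\in\A} \pmb{c}^\tr\pmb{x} = \max_{\pmb{c}\in\conv(\A)} \pmb{c}^\tr\pmb{x} \]
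over $\X$. We wish to replace $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}\subseteq\mathbb{R}^n_+$ by a set $\C=\{\hat{\pmb{c}}^1,\ldots,\hat{\pmb{c}}^K\}\subseteq\mathbb{R}^n_+$ of representatives.

\begin{theorem}[\citealp{GK22}]\label{th:one}
Let $\alpha,\beta\ge 0$, and suppose that
\begin{align*}
\forall \pmb{c}\in\cU\ \exists \hat{\pmb{c}}\in\conv(\C):\quad & \pmb{c}\le\alpha\hat{\pmb{c}},\\
\forall \hat{\pmb{c}}\in\C\ \exists \pmb{c}\in\conv(\cU):\quad & \hat{\pmb{c}}\le\beta\pmb{c}.
\end{align*}
Then every minimizer $\hat{\pmb{x}}$ of $F_{\C}$ over $\X$ is an $\alpha\beta$-approximate minimizer of $F_{\cU}$.
\end{theorem}
\begin{proof}
Multiplying the assumptions by $\pmb{x}\ge\pmb{0}$ gives $F_{\cU}\le\alpha F_{\C}$ and $F_{\C}\le\beta F_{\cU}$ on $\X$. Hence
\begin{equation}\label{eq:chain}
F_{\cU}(\hat{\pmb{x}}) \le \alpha F_{\C}(\hat{\pmb{x}}) \le \alpha F_{\C}(\pmb{x}) \le \alpha\beta F_{\cU}(\pmb{x})
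\end{equation}
for all $\pmb{x}\in\X$.
\end{proof}

If the representatives lie in $\conv(\cU)$, we can take $\beta=1$. This leads to the following decision problem. Given rational scenarios $\cU$, a number $K\in[N]$ and a rational $\alpha>0$, are there real numbers $\lambda_{k\ell},\mu_{ik}\ge 0$ such that
\begin{align}
& \hat{\pmb{c}}^k = \sum_{\ell\in[N]}\lambda_{k\ell}\pmb{c}^\ell, && \sum_{\ell\in[N]}\lambda_{k\ell}=1 && \forall k\in[K], \label{eq:lambda}\\
& \pmb{c}^i \le \alpha\sum_{k\in[K]}\mu_{ik}\hat{\pmb{c}}^k, && \sum_{k\in[K]}\mu_{ik}=1 && \forall i\in[N]\,? \label{eq:mu}
\end{align}
This problem is Cont. It becomes IP-$\mu$ if $\mu$ must be binary, IP-$\lambda$ if $\lambda$ must be binary, and IP if both must be binary. These are the decision versions of the models of \citet{GK22}, which maximize $t=1/\alpha$. Their models with binary $\lambda$ select exactly $K$ distinct scenarios. This makes no difference, as adding representatives preserves feasibility.

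A solution of IP solves all four problems, and a solution of any of them solves Cont. One reduction is therefore enough for the main result.

\begin{theorem}\label{th:hard}
Cont, IP-$\mu$, IP-$\lambda$ and IP are NP-hard, even if $\alpha$ is any fixed rational number with $1<\alpha<2$. The last three problems are NP-complete.
\end{theorem}
\begin{proof}
We reduce from set cover, which is NP-complete \citep{Karp72}: given sets $S_1,\ldots,S_m$ with union $[n]$ and a number $K\in[m]$, do $K$ of the sets suffice to cover $[n]$? We keep $K$, and let $\cU$ consist of the scenarios $\pmb{a}^1,\ldots,\pmb{a}^m$ and $\pmb{b}^1,\ldots,\pmb{b}^n$, where
\[ a^i_j = \begin{cases} \alpha & \text{if } j\in S_i,\\ 1 & \text{otherwise,}\end{cases}
\qquad\text{and}\qquad \pmb{b}^j=\alpha^2\pmb{e}^j. \]

Given a cover, choose the corresponding scenarios $\pmb{a}^i$ as representatives. This solves IP, because $\pmb{a}^{h}\le\alpha\pmb{1}\le\alpha\pmb{a}^i$ for all $h,i\in[m]$, and $\pmb{b}^j\le\alpha\pmb{a}^i$ for all $j\in S_i$.

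Conversely, let $\hat{\pmb{c}}^1,\ldots,\hat{\pmb{c}}^K$ come from a solution of Cont, and set $J_k=\{j\in[n] : \hat{c}^k_j\ge\alpha\}$. These sets cover $[n]$, since \eqref{eq:mu} for $\pmb{b}^j$ says that a convex combination of $\hat{c}^1_j,\ldots,\hat{c}^K_j$ is at least $\alpha$. It remains to show that each $J_k$ is contained in some $S_i$. If a set $J\subseteq[n]$ is contained in no $S_i$, then $|J|\ge 2$, and
\begin{equation}\label{eq:cut}
\sum_{j\in J} c_j < \alpha|J| \qquad \forall \pmb{c}\in\conv(\cU).
\end{equation}
Indeed, it suffices to check this on $\cU$. Each $\pmb{a}^i$ is at most $\alpha$ everywhere and equals $1$ somewhere in $J$, while the entries of each $\pmb{b}^j$ add up to $\alpha^2<2\alpha$. As $\hat{\pmb{c}}^k$ violates \eqref{eq:cut} for $J=J_k$, the set $J_k$ is contained in some $S_i$, as required.

Finally, IP-$\mu$, IP-$\lambda$ and IP are in NP. Once the binary variables have been guessed, (\ref{eq:lambda}--\ref{eq:mu}) is a rational linear system, whose feasibility can be tested in polynomial time \citep{Kh79}.
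\end{proof}

As an example, take $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $\alpha=3/2$. After scaling by $4$, the scenarios are
\[ (6,6,4)^\tr,\quad (4,6,6)^\tr,\quad (9,0,0)^\tr,\quad (0,9,0)^\tr,\quad (0,0,9)^\tr. \]
A single representative would have to reach $6$ in both the first and the third coordinate. This is impossible, since $c_1+c_3\le 10$ holds for all five scenarios. With the same scaling, every instance has entries in $\{0,4,6,9\}$, so the problems are strongly NP-hard. The instances of \citet{GK22} are recovered by taking closed neighborhoods in a graph as the sets $S_i$, choosing $\alpha=4/3$, and scaling by $9$.

The argument for membership in NP does not extend to Cont, where there are no binary variables to guess. Recall that $\ER$ is the class of problems with a polynomial-time many-one reduction to the solvability over $\mathbb{R}$ of systems of polynomial equations and inequalities with integer coefficients. It contains NP and is believed to be larger; see \citet{SCM24} for an overview. The following result is proved in Appendix~\ref{sec:er}.

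\begin{theorem}\label{th:er}
Cont is $\ER$-complete. In particular, it is NP-complete if and only if $\mathrm{NP}=\ER$.
\end{theorem}

\section{Scenario Reduction for Two-Stage Robust Optimization}
\label{sec:two}

In a two-stage problem, a first decision $\pmb{x}\in\X'$ is made at cost $\pmb{C}^\tr\pmb{x}\ge 0$. After the scenario is known, it is completed by some $\pmb{y}$ from a non-empty set $\X(\pmb{x})\subseteq\mathbb{R}^n_+$. The objective for a scenario set $\A$ is
\[ G_{\A}(\pmb{x}) = \max_{\pmb{c}\in\A}\ \inf_{\pmb{y}\in\X(\pmb{x})} \bigl(\pmb{C}^\tr\pmb{x}+\pmb{c}^\tr\pmb{y}\bigr). \]
The guarantee depends only on how this objective reacts when a scenario is increased or scaled, a viewpoint that is made explicit by \citet{ADLPS25}.

\begin{theorem}[\citealp{GK22}]\label{th:two}
Let $\alpha,\beta\ge 1$, and suppose that
\begin{align*}
\forall \pmb{c}\in\cU\ \exists \hat{\pmb{c}}\in\C:\quad & \pmb{c}\le\alpha\hat{\pmb{c}},\\
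\forall \hat{\pmb{c}}\in\C\ \exists \pmb{c}\in\cU:\quad & \hat{\pmb{c}}\le\beta\pmb{c}.
\end{align*}
Then every minimizer of $G_{\C}$ over $\X'$ is an $\alpha\beta$-approximate minimizer of $G_{\cU}$.
\end{theorem}
\begin{proof}
If $\pmb{c}\le\gamma\pmb{c}'$ and $\gamma\ge 1$, then $\pmb{C}^\tr\pmb{x}+\pmb{c}^\tr\pmb{y}\le\gamma(\pmb{C}^\tr\pmb{x}+\pmb{c}'^\tr\pmb{y})$ for all $\pmb{y}\in\X(\pmb{x})$. Taking the infimum over $\pmb{y}$ and the maximum over scenarios gives $G_{\cU}\le\alpha G_{\C}$ and $G_{\C}\le\beta G_{\cU}$. Thus \eqref{eq:chain} holds on $\X'$ with $G$ in place of $F$.
\end{proof}

As observed by \citet{GK22}, each representative $\hat{\pmb{c}}$ can be replaced by a scenario $\pmb{c}\in\cU$ with $\hat{\pmb{c}}\le\beta\pmb{c}$. The assumptions then hold with $(\alpha\beta,1)$ in place of $(\alpha,\beta)$, so nothing is lost by requiring $\C\subseteq\cU$ and $\beta=1$. Deciding whether $K$ representatives can achieve a given guarantee in Theorem~\ref{th:two} is therefore problem IP, which is NP-complete by Theorem~\ref{th:hard}.

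\section{Conclusions}
\label{sec:concl}

Allowing convex combinations as representatives gives scenario reduction more freedom, and a hardness proof has to show that this freedom does not help. We did so by checking one linear inequality on the original scenarios. No solution needs to be modified, and the same argument applies to the three one-stage models and to the two-stage model.

The models differ when it comes to membership in NP. Unless $\mathrm{NP}=\ER$, problem Cont has no exact reformulation as a rational mixed-integer linear program that can be built in polynomial time. Both of our reductions let the dimension and the number of representatives grow. It would be interesting to determine the complexity of Cont when one of these parameters is fixed.

\appendix

\section{Complexity Proof for the Continuous Model}
\label{sec:er}

We use the following result of \citet[Theorem~2]{Sh16}. Given $P\in\mathbb{Q}^{m\times r}_+$ and an integer $K$, it is $\ER$-complete to decide whether $P=WH$ for some $W\in\mathbb{R}^{m\times K}_+$ and $H\in\mathbb{R}^{K\times r}_+$.

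\begin{proof}[Proof of Theorem~\ref{th:er}]
Cont is in $\ER$, as (\ref{eq:lambda}--\ref{eq:mu}) is a polynomial system. For hardness, let $P$ and $K$ be given.

We first pass to the standard geometric form of the factorization problem \citep[see][]{CR93}. After deleting zero columns and scaling the others, the columns $\pmb{p}^1,\ldots,\pmb{p}^r$ of $P$ lie in the simplex $\Delta=\conv\{\pmb{e}^1,\ldots,\pmb{e}^m\}$. We may assume $1\le K<r$, as the other cases are trivial. In a factorization, we can likewise drop the zero columns of $W$ and scale the others into $\Delta$, adjusting the rows of $H$. Each column of $H$ then sums to one. Hence a factorization exists if and only if there are $\pmb{q}^1,\ldots,\pmb{q}^K\in\Delta$ whose convex hull contains every $\pmb{p}^j$.

For $\pmb{q}\in\Delta$, let $\varphi(\pmb{q})=\pmb{q}+2\cdot\pmb{1}$. The entries of this vector lie in $[2,3]$ and sum to $\sigma=2m+1$. Our scenarios consist of $K+1$ blocks of $m$ coordinates each. Let $\Phi(\pmb{q})$ be the vector that equals $\varphi(\pmb{q})$ in every block. Both maps are affine. We keep $K$, set $\alpha=3/2$, and let $\cU$ consist of
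\begin{itemize}
\item the scenarios $\pmb{a}^i=\Phi(\pmb{e}^i)$ for $i\in[m]$, whose convex hull is $\Phi(\Delta)$, and
\item the scenarios $\pmb{b}^{j\ell}$ for $j\in[r]$ and $\ell\in[K+1]$, which equal $\alpha\varphi(\pmb{p}^j)$ in block $\ell$ and are zero elsewhere.
\end{itemize}
This instance can be built in polynomial time.

Suppose that suitable points $\pmb{q}^1,\ldots,\pmb{q}^K$ exist, and set $\hat{\pmb{c}}^k=\Phi(\pmb{q}^k)\in\conv(\cU)$. Then $\pmb{a}^i\le 3\cdot\pmb{1}\le\alpha\hat{\pmb{c}}^1$. Moreover, $\pmb{b}^{j\ell}\le\alpha\Phi(\pmb{p}^j)$, and $\Phi(\pmb{p}^j)$ is a convex combination of the representatives. This solves Cont.

Conversely, let $\hat{\pmb{c}}^1,\ldots,\hat{\pmb{c}}^K$ come from a solution of Cont. Call $\hat{\pmb{c}}^k$ \emph{regular} if $\hat{\pmb{c}}^k=\Phi(\pmb{q}^k)$ for some $\pmb{q}^k\in\Delta$; in this case, each of its blocks sums to $\sigma$. An irregular representative puts positive weight on some $\pmb{b}^{j\ell}$. Any two distinct blocks together sum to $2\sigma$ in each $\pmb{a}^i$, and to at most $\alpha\sigma<2\sigma$ in each $\pmb{b}^{j\ell}$. An irregular representative therefore has at most one block with sum $\sigma$ or more. As there are $K+1$ blocks, there is a block $\ell$ in which all irregular representatives have sum less than $\sigma$.

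Fix $j\in[r]$. By constraint~\eqref{eq:mu} for $\pmb{b}^{j\ell}$, there are convex weights $\mu_1,\ldots,\mu_K$ with
\[ \varphi(\pmb{p}^j)\le\sum_{k\in[K]}\mu_k\,\hat{\pmb{c}}^k[\ell], \]
where $\hat{\pmb{c}}^k[\ell]$ denotes block $\ell$ of $\hat{\pmb{c}}^k$. The entries on the left sum to $\sigma$, and those on the right to at most $\sigma$. So equality holds in every coordinate, and $\mu_k=0$ whenever $\hat{\pmb{c}}^k$ is irregular. Subtracting $2\cdot\pmb{1}$ shows that $\pmb{p}^j$ is a convex combination of the at most $K$ points $\pmb{q}^k$ that belong to regular representatives. Thus $P$ has the required factorization.

The last claim of the theorem follows because $\mathrm{NP}\subseteq\ER$ and NP is closed under polynomial-time many-one reductions.
\end{proof}

\end{document}
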